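# On the Sharpness of the Union Bound for VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the union bound is sharp for VC classes. For a family of subsets of a finite set with VC dimension at most $d$, the best union bound at density $(1-\varepsilon)p$ is at most $(280/\varepsilon)^{13d}$ times the probability that a $p$-random set contains a member. This factor is optimal up to the two numerical constants. It follows that Lyons' formula for the critical probability of a tree extends to every closed family of finite VC dimension on a countable set, and that in bounded VC dimension every sharp threshold is asymptotic to the expectation threshold. It also follows that the double-sample union bound determines the failure probability of the worst consistent learner on each countable VC class and each distribution, up to a factor $1-\varepsilon$ in the sample size $m$, an additive term $e^{-\varepsilon^2m/4}$ and a factor $(C/\varepsilon)^{13d}$. The proof builds on the overlap analysis of Majority-of-Three in [Raw26].

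## 1 Preliminaries, Notation, Union Bounds

### 1.1 Basic Notation

Unless stated otherwise, $\mathcal X$ is a finite set and $\mathcal H$ is a family of subsets of $\mathcal X$ of VC dimension at most $d$, where $d\ge1$ is an integer. The *traces* of $\mathcal H$ on $E\subseteq\mathcal X$ form the family $\mathcal H|_E\doteq\{h\cap E\mid h\in\mathcal H\}$. We write $\langle\mathcal H\rangle$ for the family of sets that contain a member of $\mathcal H$. The notation $W\sim\mu_p$ means that each point of $\mathcal X$ lies in $W$ independently with probability $p$. The quantity we study is

$$\theta_p(\mathcal H)\doteq\Pr_{W\sim\mu_p}[W\in\langle\mathcal H\rangle].$$

The letter $C$ stands for a universal constant, not always the same one, and $\log$ is the natural logarithm.

We need two facts from VC theory. Sauer's lemma [Sau72] gives $\big|\mathcal H|_E\big|\le(en/d)^d$ for every real $n\ge\max\{|E|,d\}$. Pajor's lemma [Paj85] says that a finite family of sets shatters at least as many sets as it has members.

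### 1.2 Covers

A family $\mathcal G$ *covers* $\mathcal H$ if every member of $\mathcal H$ contains a member of $\mathcal G$. Define

$$\mathrm{cost}_p(\mathcal G)\doteq\sum_{U\in\mathcal G}p^{|U|},\qquad \kappa_p(\mathcal H)\doteq\inf\{\mathrm{cost}_p(\mathcal G)\mid \mathcal G\text{ covers }\mathcal H\}.$$

Every cover gives a union bound, so $\theta_p(\mathcal H)\le\kappa_p(\mathcal H)\le1$. Call $\mathcal H$ *nontrivial* if it is nonempty and $\varnothing\notin\mathcal H$. In that case the *threshold* $p_c(\mathcal H)$ solves $\theta_p(\mathcal H)=1/2$, and the *expectation threshold* $q(\mathcal H)\le p_c(\mathcal H)$ solves $\kappa_p(\mathcal H)=1/2$.

The logarithm in the classical PAC bound [VC71, BEHW89] comes from a union bound of this kind, because an error region misses the sample exactly when it is contained in the complement of the sample. Voting over three consistent hypotheses removes that logarithm [AAHLZ24, Raw26, RZ26]. We ask the opposite question: for a given class, how far can the best union bound be from the truth?

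Two kinds of answers are known. For the rays of a tree, a family of VC dimension at most one, Lyons [Lyo90] proved that union bounds locate the critical density exactly. For general families, the known comparisons lose a factor in the density.

- If all members have size at most $\ell$, with $\ell\ge2$, then $p_c\le Cq\log\ell$. This is the Kahn–Kalai conjecture [KK07], proved by Park and Pham [PP24].
- For VC dimension $d$, Balogh, Bernshteyn, Delcourt, Ferber and Pham [BBDFP25] replaced $\log\ell$ by $\log(d+1)+\log^*\ell$.
- Shangguan [Sha26] then obtained $p_c\le Cq\log(d+1)$, following related work of Ge, Wang, Xu and Zhao [GWXZ26] on sunflowers.

Even for fixed $d$, these results lose a constant factor in the density, and they address events of probability at least $1/2$. We show that the loss in density can be made arbitrarily small, however rare the event is.

### 1.3 A Reverse Union Bound

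**Theorem 1.1.** *Let $\mathcal H$ be a family of subsets of a finite set with VC dimension at most $d$. For every $p\in(0,1]$ and $\varepsilon\in(0,1)$,*

$$\kappa_{(1-\varepsilon)p}(\mathcal H)\le\left(\frac{280}{\varepsilon}\right)^{13d}\theta_p(\mathcal H).\tag{1}$$

Neither the size of $\mathcal X$ nor the sizes of the members enter (1). Our second theorem identifies what prevents a cheap cover when $\theta_p(\mathcal H)$ is not small. In the spirit of Friedgut and Bourgain [Fri99], call $T\subseteq\mathcal X$ a *$p$-booster* if $\Pr_{W\sim\mu_p}[W\cup T\in\langle\mathcal H\rangle]\ge0.99$.

**Theorem 1.2.** *Under the assumptions of theorem 1.1, there is a family $\mathcal G$ with $\mathrm{cost}_{(1-\varepsilon)p}(\mathcal G)\le1/4$ such that every $h\in\mathcal H$ contains either a member of $\mathcal G$ or a $p$-booster of size at most $Cd^2\varepsilon^{-2}\log(2/\varepsilon)$.*

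Both theorems are proved in section 2. We first check that the form of (1) cannot be improved, and then derive the consequences.

**Proposition 1.3.** *For every $d\ge1$ and $\varepsilon\in(0,1/2]$, some family of VC dimension at most $d$ satisfies $\kappa_{(1-\varepsilon)/2}(\mathcal H)\ge(16\varepsilon)^{-d}\,\theta_{1/2}(\mathcal H)>0$.*

*Proof.* Take $d$ disjoint complete binary trees of depth $n\doteq\lfloor1/\varepsilon\rfloor$. Let $\mathcal X$ be the set of their edges, and let a member of $\mathcal H$ consist of one root-to-leaf path from each tree. If two edges lie on a common path, then every path through the lower one uses the upper one. Hence no two edges of the same tree are shattered, and the VC dimension is at most $d$.

A uniformly random member contains a given set $U$ with probability at most $2^{-|U|}$. Every cover therefore has cost at least $1$ at density $1/2$. Sets of size greater than $nd$ are useless in a cover, so $\kappa_{(1-\varepsilon)/2}(\mathcal H)\ge(1-\varepsilon)^{nd}\ge4^{-d}$.

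At density $1/2$, the probability $t_n$ that one tree has a root-to-leaf path in $W$ satisfies $t_0=1$ and $t_{j+1}=t_j-t_j^2/4$. Thus $1/t_{j+1}\ge1/t_j+1/4$, which gives $t_n\le4/(n+4)\le4\varepsilon$. Hence $\theta_{1/2}(\mathcal H)\le(4\varepsilon)^d$. □

### 1.4 Critical Probabilities and Thresholds

For a countable set $\mathcal X$, we use the same definitions with covers consisting of finite sets. We call $\mathcal H$ *closed* if it is closed in the product topology on $\{0,1\}^{\mathcal X}$.

**Proposition 1.4.** *Let $\mathcal H$ be a closed family of subsets of a countable set, with VC dimension at most $d$. Then (1) holds. In particular, with $\sup\varnothing=0$,*

$$\sup\{p\in(0,1]\mid\theta_p(\mathcal H)=0\}=\sup\{p\in(0,1]\mid\kappa_p(\mathcal H)=0\}.\tag{2}$$

*Proof.* Take finite sets $\mathcal X_n\uparrow\mathcal X$ and put $\mathcal H_n\doteq\mathcal H|_{\mathcal X_n}$. A cover of $\mathcal H_n$ also covers $\mathcal H$, so theorem 1.1 gives

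$$\kappa_{(1-\varepsilon)p}(\mathcal H)\le(280/\varepsilon)^{13d}\,\theta_p(\mathcal H_n).$$

For fixed $W$, the sets $\{h\in\mathcal H\mid h\cap\mathcal X_n\subseteq W\}$ are compact and decreasing in $n$. If all of them are nonempty, then some $h\in\mathcal H$ is contained in $W$. Therefore $\theta_p(\mathcal H_n)\downarrow\theta_p(\mathcal H)$, which proves (1). Now $\theta_p=0$ implies $\kappa_{p'}=0$ for all $p'<p$, while $\kappa_p=0$ implies $\theta_p=0$. This proves (2). □

Suppose that $\mathcal H$ consists of the edge sets of the rays from the root of an infinite, locally finite tree. A nonempty subset of a ray can be replaced in a cover by the path from the root to its deepest edge. The right side of (2) is then, by definition, the reciprocal of the branching number, and (2) is Lyons' theorem.

The VC assumption cannot be dropped. For the transversals of infinitely many disjoint blocks of size $k\ge2$, we have $\theta_p=0$ for all $p<1$. On the other hand $\kappa_{1/k}=1$, since a uniformly random transversal contains any set $U$ with probability at most $k^{-|U|}$.

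We return to finite sets. A sequence of nontrivial families has a *sharp threshold* if, for every fixed $\varepsilon\in(0,1)$, the containment probability tends to $0$ at density $(1-\varepsilon)p_c$ and to $1$ at density $\min\{1,(1+\varepsilon)p_c\}$.

**Proposition 1.5.** *Let $\mathcal H_n$ be nontrivial families on finite sets, with VC dimension at most a fixed $d$.*

1. *If $p_n\in(0,1]$ and $\theta_{p_n}(\mathcal H_n)\to0$, then $\kappa_{(1-\varepsilon_n)p_n}(\mathcal H_n)\to0$ for some $\varepsilon_n\to0$.*
2. *If the sequence has a sharp threshold, then $q(\mathcal H_n)/p_c(\mathcal H_n)\to1$.*

*Moreover, for any $d$ and $\varepsilon\in(0,1)$, a nontrivial family of VC dimension at most $d$ with no $p_c$-booster of size at most $Cd^2\varepsilon^{-2}\log(2/\varepsilon)$ satisfies $(1-\varepsilon)p_c\le q\le p_c$.*

*Proof.* For part 1, apply (1) with $\varepsilon_n=\theta_{p_n}(\mathcal H_n)^{1/(26d)}$. For part 2, fix $\varepsilon$ and apply (1) at density $(1-\varepsilon)p_c$. This gives $\kappa_{(1-\varepsilon)^2p_c}\to0$, so $q\ge(1-\varepsilon)^2p_c$ for all large $n$. For the last assertion, the family $\mathcal G$ of theorem 1.2, taken at $p=p_c$, covers $\mathcal H$. □

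**Remark 1.6.** Theorem 1.2 also recovers the bound $p_c\le Cq\log(d+1)$ of [Sha26]. Apply it at density $p_c/2$ with $\varepsilon=1/2$, and let $\mathcal K$ be the family of $(p_c/2)$-boosters of size at most $\ell=Cd^2$. The union of two independent $(p_c/2)$-random sets has density at most $p_c$, so $0.99\,\theta_{p_c/2}(\mathcal K)\le1/2$. By Bell's form of the Park–Pham theorem [Bel23, Theorem 3], $\kappa_r(\mathcal K)>1/2$ implies $\theta_{48r\log_2(4\ell)}(\mathcal K)>3/4$. Hence $\kappa_r(\mathcal K)\le1/2$ for $r=p_c/(96\log_2(4\ell))$. A cover of this cost does not contain $\varnothing$, so halving $r$ at least halves its cost. Adding $\mathcal G$ gives $\kappa_{r/2}(\mathcal H)\le1/2$.

### 1.5 Consistent Selectors

In this subsection, $P$ is a distribution on an arbitrary measurable space. The family $\mathcal H$ is a class of measurable error regions of VC dimension at most $d$, taken countable to ensure measurability. As in [Raw26, Lemma 1.1], a hypothesis is consistent exactly when its error region misses the sample. Fix $\alpha\in(0,1)$, put $\mathcal H_\alpha\doteq\{h\in\mathcal H\mid P(h)>\alpha\}$, and define

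$$\delta(m)\doteq\Pr_{S\sim P^m}[\,h\cap S=\varnothing\text{ for some }h\in\mathcal H_\alpha\,].$$

This is the probability that the worst consistent selector has error above $\alpha$.

For a double sample $Y\sim P^{2m}$, let $\mathcal H_\alpha(Y)$ consist of the index sets $\{i\in[2m]\mid Y_i\in h\}$ with $h\in\mathcal H_\alpha$. Its VC dimension is at most $d$. Define

$$\psi(m)\doteq\mathbb E_Y\,\kappa_{1/2}(\mathcal H_\alpha(Y)).$$

The symmetrization argument of [VC71, BEHW89] takes a union bound over the traces on $Y$. The quantity $\psi(m)$ is what that argument gives when the cover is chosen optimally.

**Proposition 1.7.** *For every such $\mathcal H,P,\alpha$, every $m\ge1$ and every $\varepsilon\in(0,1)$,*

$$\delta(m)\le\psi(m)\le\left(\frac{840}{\varepsilon}\right)^{13d}\Big(\delta\big(\lceil(1-\varepsilon)m\rceil\big)+e^{-\varepsilon^2m/4}\Big).$$

*Proof.* Let $I$ be a uniformly random $m$-subset of $[2m]$, independent of $Y$. Then $(Y_i)_{i\in I}\sim P^m$, and $I$ misses a fixed index set $U$ with probability at most $2^{-|U|}$. A union bound over an optimal cover gives the first inequality.

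For the second, put $p\doteq1/2+\varepsilon/4$. Then $1/2=(1-\varepsilon')p$ with $\varepsilon'=\varepsilon/(2+\varepsilon)\ge\varepsilon/3$. Theorem 1.1 gives

$$\psi(m)\le(840/\varepsilon)^{13d}\,\mathbb E_Y\,\theta_p(\mathcal H_\alpha(Y)).$$

A $p$-random set $W\subseteq[2m]$ contains the index set of $h$ exactly when $h$ misses $(Y_i)_{i\notin W}$. The last expectation therefore equals $\mathbb E\,\delta(N)$, where $N\sim\mathrm{Bin}(2m,1-p)$ has mean $(1-\varepsilon/2)m$. Hoeffding's inequality gives $\Pr[N<(1-\varepsilon)m]\le e^{-\varepsilon^2m/4}$. Since $\delta$ is nonincreasing, the claim follows. □

For example, consider any sequence of classes, distributions and accuracies with bounded $d$, and let $m\to\infty$. If every consistent selector succeeds from $m$ samples with probability tending to one, then the double-sample union bound proves success from $(1+\varepsilon)m$ samples, for every fixed $\varepsilon>0$.

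## 2 Main Results

We now prove theorems 1.1 and 1.2. We may assume that $\mathcal H$ is nonempty. Until the final step, fix $\eta\in(0,1/2)$ and $p\in(0,1-\eta]$, let $W\sim\mu_p$, and write $\theta\doteq\theta_p(\mathcal H)>0$. We shall construct a cover that is cheap at density $(1-\eta)p$.

Choose any selector $A:\langle\mathcal H\rangle\to\mathcal H$ with $A(Z)\subseteq Z$. In the language of learning, $Z$ is the complement of the sample and $A$ is a consistent selector. Its output defines a measure on $\mathcal H$ of total mass $\theta$,

$$\nu(g)\doteq\Pr[W\in\langle\mathcal H\rangle,\ A(W)=g].$$

For $a,U\subseteq\mathcal X$ and $h\in\mathcal H$, define the *inclusion weight* and the *overlap weight*

$$\pi(a)\doteq\nu\{g\mid a\subseteq g\},\qquad\omega_h(U)\doteq\nu\{g\mid g\cap h=U\}.$$

Since $A(W)\subseteq W$,

$$\omega_h(U)\le\pi(U)\le\min\{\theta,\ p^{|U|}\}.\tag{3}$$

Our cover will consist mainly of overlaps $U$ for which $\omega_h(U)$ is not much smaller than $p^{|U|}$. The first lemma is the source of such overlaps. Its proof uses the minimal fragments of [PP24], enlarged to traces as in [BBDFP25].

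**Lemma 2.1.** *For every $h\in\mathcal H$ there is a random set $U_h(W)\subseteq h$ such that $W\cup U_h(W)\in\langle\mathcal H\rangle$ and, for every $U$,*

$$\Pr[U_h(W)=U]\le p^{-|U|}\,\omega_h(U).$$

*Proof.* Choose an inclusion-minimal $F\subseteq h\setminus W$ for which $Z\doteq W\cup F$ belongs to $\langle\mathcal H\rangle$. Such a set exists because $h\setminus W$ qualifies. The set $A(Z)\setminus W$ is contained in $F$ and also qualifies, so it equals $F$.

Put $U_h(W)\doteq h\cap A(Z)$. Then $F\subseteq U_h(W)\subseteq Z$, and hence $W\cup U_h(W)=Z$. Consequently, the event $U_h(W)=U$ implies that $W\cup U$ lies in

$$\Omega\doteq\{Z'\in\langle\mathcal H\rangle\mid A(Z')\cap h=U\}.$$

For fixed $U$, the law of $W\cup U$ is that of $W$ conditioned on $U\subseteq W$. Therefore $\Pr[W\cup U\in\Omega]\le p^{-|U|}\Pr[W\in\Omega]=p^{-|U|}\omega_h(U)$. □

Summing over $U$ gives $\sum_Up^{-|U|}\omega_h(U)\ge1$, a dual form of the second moment bound for percolation (compare [Lyo92]). To extract one large term from this sum, we must show that few of its terms matter. Sauer's lemma on $h$ is too weak for this, as $h$ can be arbitrarily large. We shall prove a replacement in which the size of $h$ gives way to the rarity of the overlap.

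Let $\lambda$ be the least positive integer with $p^\lambda\le1/2$, and set

$$\tau\doteq p^\lambda,\qquad D\doteq d\lceil\log_2(2\lambda)\rceil.$$

Since $\log(1/p)\ge\eta$, these parameters satisfy

$$\lambda\le2/\eta,\qquad\tau\le\min\{p,1/2\},\qquad d\le D,\qquad\lambda^d\le2^D\le(4\lambda)^d.$$

A *scale* is an integer $s\ge D$. A set $a$ is *$s$-heavy* if $\pi(a)\ge\tau^s$. Subsets of $s$-heavy sets are $s$-heavy. For an $s$-heavy anchor $a$ and an integer $u\ge1$, define the level set of conditional inclusion probabilities

$$E(a,u)\doteq\{x\in\mathcal X\setminus a\mid\pi(a\cup\{x\})\ge\tau^u\pi(a)\}.$$

The next lemma adapts the anchored estimate of [Raw26, Lemma 2.4]. Estimates without an anchor appear in [AAHLZ24] for consistent learners and in [GWXZ26] for spread families.

**Lemma 2.2.** *Let $s$ be a scale, let $a$ be $s$-heavy, let $u\ge1$ be an integer, and put $b\doteq du+s$. Then $|E(a,u)|\le16\lambda b\,\tau^{-u}$, and $\mathcal H$ has at most $\tau^{-6b}$ traces on $E(a,u)$.*

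*Proof.* We first note that if $|E|\le24\lambda b\,\tau^{-u}$, then Sauer's lemma gives

$$\big|\mathcal H|_E\big|\le(24e)^d\,(b/d)^d\,\lambda^d\,\tau^{-ud}\le2^{4b}\,2^{b}\,2^{s}\,\tau^{-ud}\le\tau^{-6b}.\tag{4}$$

Here we used $24e<2^7$, $b\ge2d$, and $t\le2^t$ for $t\ge0$. It remains to bound the size of $E(a,u)$.

Put $n\doteq\lceil16\lambda b\,\tau^{-u}\rceil$, and suppose that $E(a,u)$ contains a set $E$ of size $n$. Let $\beta\doteq\nu\{g\mid|g\cap E|\ge8\lambda b\}$. Then

$$n\tau^u\pi(a)\le\sum_{x\in E}\pi(a\cup\{x\})=\sum_{g\supseteq a}\nu(g)\,|g\cap E|\le8\lambda b\,\pi(a)+n\beta.$$

As $8\lambda b\le n\tau^u/2$, this forces $\beta\ge\tau^u\pi(a)/2\ge\tau^{u+s+1}\ge\tau^{b+1}$.

On the other hand, by (3) each trace of size at least $8\lambda b$ has inclusion weight at most $\tau^{8b}$. By (4) there are at most $\tau^{-6b}$ traces on $E$, so $\beta\le\tau^{2b}$. Since $b\ge2$, the two bounds contradict each other. Hence $|E(a,u)|\le n-1$. □

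We next count small heavy sets by revealing their points one at a time and recording the level of each. This is the profile decomposition of [Raw26], used here for counting. We state it so that it applies both to the whole space and to a single member.

**Lemma 2.3.** *Let $s$ be a scale, let $V\subseteq\mathcal X$, and let $M,\gamma\ge1$. Suppose that*

$$|V\cap E(a,u)|\le M(du+s)\gamma^u$$

*for every $s$-heavy $a$ with $|a|<d$ and every $1\le u\le s+1$. Then $V$ has at most $\gamma^{2s}(2^9Ms^2/d^2)^d$ subsets that are $s$-heavy and have size at most $d$.*

*Proof.* Fix $1\le j\le d$, and consider an ordering $x_1,\dots,x_j$ of an $s$-heavy $j$-subset of $V$. Put $a_i\doteq\{x_1,\dots,x_i\}$ and $a_0\doteq\varnothing$. Let $u_i$ be the least positive integer with $x_i\in E(a_{i-1},u_i)$. Then $\pi(a_i)\le\tau^{u_i-1}\pi(a_{i-1})$, including when $u_i=1$. Multiplying these inequalities and using $\pi(a_0)\le1$ gives

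$$\sum_{i=1}^j(u_i-1)\le s.$$

In particular $u_i\le s+1$ and $\sum_iu_i\le2s$. The number of possible profiles $(u_1,\dots,u_j)$ is at most $\binom{s+j}{j}\le(2es/j)^j$.

Every prefix $a_{i-1}$ is $s$-heavy and has size less than $d$. By the hypothesis and the AM–GM inequality, the number of orderings with a given profile is at most

$$\prod_{i=1}^jM(du_i+s)\gamma^{u_i}\le\gamma^{2s}M^j\left(\frac{2ds}{j}+s\right)^j\le\gamma^{2s}\left(\frac{3Mds}{j}\right)^j.$$

Each set has $j!\ge(j/e)^j$ orderings. Thus the number of $s$-heavy $j$-subsets of $V$ is at most

$$\gamma^{2s}\left(\frac{6e^2Ms^2}{d^2}\right)^j\left(\frac dj\right)^{3j}\le\gamma^{2s}\left(\frac{180Ms^2}{d^2}\right)^d,$$

where we used $6e^2<45$, $s\ge d$, and $(d/j)^{3j}\le e^{3d/e}\le4^d$. The last bound also holds for $j=0$. Summing over the $d+1\le2^d$ values of $j$ proves the lemma. □

A member may still meet some level set in many points. All such members can be covered at negligible cost. For a scale $s$, let $\mathcal B_s$ consist of the traces $g\cap E(a,u)$ of size at least $32\lambda(du+s)$, where $g\in\mathcal H$, the anchor $a$ is $s$-heavy with $|a|<d$, and $1\le u\le s+1$. Call $h\in\mathcal H$ *$s$-regular* if it contains no member of $\mathcal B_s$. Put $\mathcal B\doteq\bigcup_{s\ge D}\mathcal B_s$.

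**Lemma 2.4.** *For every scale $s$ we have $\mathrm{cost}_p(\mathcal B_s)\le\tau^{8s}$. Moreover, $\mathrm{cost}_p(\mathcal B)\le\theta/127$.*

*Proof.* By lemma 2.2, we may apply lemma 2.3 with $V=\mathcal X$, $M=16\lambda$ and $\gamma=1/\tau$. The number of anchors is then at most

$$\tau^{-2s}\,2^{13d}\,\lambda^d\,(s/d)^{2d}\le\tau^{-2s}\,2^{13s}\,2^{s}\,2^{2s}\le\tau^{-18s}.$$

For each anchor and each $u$, lemma 2.2 allows at most $\tau^{-6(du+s)}$ traces. Each trace placed in $\mathcal B_s$ costs at most $\tau^{32(du+s)}$. Therefore

$$\mathrm{cost}_p(\mathcal B_s)\le\tau^{-18s}\sum_{u\ge1}\tau^{26(du+s)}\le\tau^{8s}.$$

If $\tau^s>\theta$, there are no $s$-heavy sets and $\mathcal B_s$ is empty. Hence $\mathrm{cost}_p(\mathcal B_s)\le\theta\,2^{-7s}$ at every scale. Summing over $s$ gives the second claim. □

We can now state the replacement for Sauer's lemma. Define

$$N_s\doteq\left(\frac{2^{14}\lambda s^2}{d^2}\right)^d.$$

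**Proposition 2.5.** *If $h\in\mathcal H$ is $s$-regular, then at most $N_s$ members of $\mathcal H|_h$ are $s$-heavy. Also, at most $64\lambda ds$ points $x\in h$ have $\pi(\{x\})\ge\tau^s$.*

*Proof.* Regularity gives $|h\cap E(a,u)|\le32\lambda(du+s)$ for all the pairs $(a,u)$ in lemma 2.3. Applying that lemma with $V=h$, $M=32\lambda$ and $\gamma=1$, we find that $h$ has at most $N_s$ subsets that are $s$-heavy and have size at most $d$.

Let $\mathcal F$ be the family of $s$-heavy members of $\mathcal H|_h$. A set shattered by $\mathcal F$ is contained in a member of $\mathcal F$, so it is an $s$-heavy subset of $h$. It is also shattered by $\mathcal H$, so it has size at most $d$. Pajor's lemma now gives $|\mathcal F|\le N_s$.

Finally, if some singleton is $s$-heavy, then $\varnothing$ is $s$-heavy and every point with $\pi(\{x\})\ge\tau^s$ lies in $E(\varnothing,s)$. By regularity, $h$ contains at most $32\lambda(d+1)s\le64\lambda ds$ such points. □

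The bound $N_s$ is polynomial in $s$, whereas a set that is not $s$-heavy has weight exponentially small in $s$. This gap is what allows an arbitrarily small loss in density.

When $\omega_h(U)>0$, let $s_h(U)$ be the least scale $s$ with $\omega_h(U)\ge\tau^s$. Define the family of *tight overlaps* at scale $s$ by

$$\mathcal T_s\doteq\left\{U\ \middle|\ \text{for some }h\in\mathcal H,\ \ s_h(U)=s\ \text{ and }\ \omega_h(U)\ge p^{|U|}/N_s^2\right\}.$$

The next two lemmas show that the tight overlaps cover what $\mathcal B$ does not, and that they are cheap.

**Lemma 2.6.** *Suppose that $h\in\mathcal H$ contains no member of $\mathcal B$. With probability at least $0.99$, the set $U=U_h(W)$ belongs to $\mathcal T_{s_h(U)}$. In particular, $\mathcal B\cup\bigcup_{s\ge D}\mathcal T_s$ covers $\mathcal H$.*

*Proof.* By lemma 2.1, every value $U$ taken by $U_h(W)$ has $\omega_h(U)>0$. Fix a scale $s$. A set $U$ with $s_h(U)=s$ is a trace on $h$, and it is $s$-heavy by (3). By proposition 2.5 there are at most $N_s$ such sets. If one of them is not in $\mathcal T_s$, then lemma 2.1 gives $\Pr[U_h(W)=U]<N_s^{-2}$.

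The probability of failure is thus at most $\sum_{s\ge D}1/N_s$. Since $N_s\ge2^{14d}(s/d)^2\ge2^{14}s^2$, this sum is less than $0.01$. The covering statement follows because $U_h(W)\subseteq h$. □

**Lemma 2.7.** *For every scale $s$, we have $\mathrm{cost}_p(\mathcal T_s)\le2N_s^3\,\theta$. Every $U\in\mathcal T_s$ satisfies $2^{-|U|}\le2N_s^2\,2^{-s}$.*

*Proof.* For each $U\in\mathcal T_s$, fix a member $h_U$ as in the definition of $\mathcal T_s$. By (3) and lemma 2.4,

$$\nu\{g\mid g\text{ is not }s\text{-regular}\}\le\sum_{B\in\mathcal B_s}\pi(B)\le\tau^{8s}\le\tfrac12\,\omega_{h_U}(U).$$

At least half of the weight $\omega_{h_U}(U)$ therefore comes from $s$-regular members, and

$$p^{|U|}\le N_s^2\,\omega_{h_U}(U)\le2N_s^2\;\nu\{g\mid g\text{ is }s\text{-regular},\ g\cap h_U=U\}.$$

Sum this inequality over $U\in\mathcal T_s$. A fixed $s$-regular $g$ is counted only for sets $U$ that are $s$-heavy traces on $g$. By proposition 2.5, now applied to $g$, there are at most $N_s$ of these. Since $\nu$ has total mass $\theta$, the first claim follows.

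The second claim is immediate if $|U|\ge s-1$. It is also immediate if $s=D$, because $2^D\le(4\lambda)^d\le N_D$. In the remaining case, the minimality of $s_{h_U}(U)$ gives $\omega_{h_U}(U)<\tau^{s-1}$. Hence

$$\tau^{|U|}\le p^{|U|}<N_s^2\,\tau^{s-1},$$

and so $2^{s-1-|U|}\le\tau^{-(s-1-|U|)}<N_s^2$. □

Tight overlaps at high scales are therefore large sets, and lowering the density slightly makes their costs summable.

**Corollary 2.8.** *For every integer $t\ge0$,*

$$\sum_{s\ge D,\ s>t}\mathrm{cost}_{(1-\eta)p}(\mathcal T_s)\le\frac12\left(\frac{140}{\eta}\right)^{13d}2^{-\eta t/2}\,\theta.$$

*Proof.* For $U\in\mathcal T_s$, lemma 2.7 and $\eta<1/2$ give

$$(1-\eta)^{|U|}\le2^{-\eta|U|}\le(2N_s^2)^\eta\,2^{-\eta s}\le2N_s\,2^{-\eta s}.$$

Hence $\mathrm{cost}_{(1-\eta)p}(\mathcal T_s)\le4N_s^4\,2^{-\eta s}\,\theta$.

The inequality $y\le e^{y-1}$ with $y=\eta s\log2/(16d)$ yields $(s/d)^{8d}\le(9/\eta)^{8d}\,2^{\eta s/2}$. Together with $\lambda\le2/\eta$, this gives

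$$N_s^4\le\left(\frac{2^{15}}{\eta}\right)^{4d}\left(\frac9\eta\right)^{8d}2^{\eta s/2}\le\left(\frac{140}{\eta}\right)^{12d}2^{\eta s/2}.$$

Finally, $\sum_{s>t}2^{-\eta s/2}\le(3/\eta)\,2^{-\eta t/2}$ and $12/\eta\le\frac12(140/\eta)^d$. □

*Proof of theorems 1.1 and 1.2.* Denote the density in the two theorems by $p_0\in(0,1]$. Apply the results above with $\eta\doteq\varepsilon/2$ and $p\doteq(1-\eta)p_0$. Then $(1-\varepsilon)p_0\le(1-\eta)p$ and $\theta\le\theta_{p_0}(\mathcal H)$. Also, every $p$-booster is a $p_0$-booster.

By lemma 2.6, the family $\mathcal B\cup\bigcup_s\mathcal T_s$ covers $\mathcal H$. By lemma 2.4 and corollary 2.8 with $t=0$, its cost at density $(1-\eta)p$ is at most

$$\frac{\theta}{127}+\frac12\left(\frac{140}{\eta}\right)^{13d}\theta\le\left(\frac{280}{\varepsilon}\right)^{13d}\theta_{p_0}(\mathcal H).$$

This proves theorem 1.1.

For theorem 1.2, take

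$$t\doteq\left\lceil\frac2\eta\left(13d\log_2\frac{140}{\eta}+2\right)\right\rceil,\qquad\mathcal G\doteq\mathcal B\cup\bigcup_{s>t}\mathcal T_s.$$

Since $D\le d\log_2(8/\eta)\le t$, the integer $t$ is a scale. By lemma 2.4 and corollary 2.8, the cost of $\mathcal G$ at density $(1-\eta)p$ is at most $1/127+1/8<1/4$.

Suppose that $h\in\mathcal H$ contains no member of $\mathcal G$, and put $T\doteq\{x\in h\mid\pi(\{x\})\ge\tau^t\}$. As $h$ is $t$-regular, proposition 2.5 gives

$$|T|\le64\lambda dt\le Cd^2\varepsilon^{-2}\log(2/\varepsilon).$$

By lemma 2.6, with probability at least $0.99$ the set $U=U_h(W)$ lies in $\mathcal T_s$ for $s=s_h(U)$. Since $U\subseteq h$, we must then have $s\le t$. Thus $U$ is $t$-heavy, so $U\subseteq T$, and lemma 2.1 gives $W\cup T\in\langle\mathcal H\rangle$. Hence $T$ is a $p$-booster contained in $h$, which proves theorem 1.2. □
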